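\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{asm}{\textbf{Assumption}}
\newtheorem{rmk}{\textbf{Remark}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\sn}{\operatorname{sn}}

\title{\LARGE \bf Observer Design and Sharp Worst-Case Outlier Thresholds\\ for Visual-Inertial Odometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Visual-Inertial Odometry (VIO) when up to $s$ measurements in every camera frame are arbitrary and the corrupted landmarks may change between frames. We assume calibrated sensors, bounded velocity and acceleration, and a known bound on landmark range. Under a redundant observability condition, we design a finite-memory observer whose velocity, gravity, and reduced-attitude errors vanish in a fixed time from every initial estimate, provided the inertial and uncorrupted visual data are exact. With bounded noise, these errors become at most proportional to the noise, whatever the size of the outliers. Each correction is computable in polynomial time, although the degree is high. For a finite landmark set and a sufficiently long window, the condition holds with $2s+1$ relative-position or nondegenerate stereo measurements per frame. For a monocular camera with distinct landmarks and persistently exciting sampled bearings, it holds with $2s+2$ measurements per frame at a sufficiently high frame rate, and with $4s+2$ permanently tracked landmarks without that rate requirement. For $s\geq1$, none of these three numbers can be lowered: below them, every causal estimator has a worst-case velocity error of order at least $1/t$. Inertial biases are treated as disturbances and are not estimated.
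\end{abstract}

\section{Introduction}
A vehicle without external positioning can estimate its motion by combining an inertial measurement unit (IMU) with images of unknown static landmarks. This task, Visual-Inertial Odometry (VIO), depends on a feature tracker that is often wrong. Features are mismatched, become occluded, or lie on moving objects. The resulting errors can be large and mutually consistent, and they affect different features at different times.

Boughellaba, Tayebi, Forbes, and Berkane \cite{BTFB} designed a VIO observer on the group $\mathbb{SE}_{3+n}(3)$. Their Theorem~1 gives almost global asymptotic stability under uniform observability, for a fixed landmark set and exact continuous measurements. It does not cover outliers. In their simulations, corrupting $5\%$ of the bearings raises the monocular velocity error from about $0.016$ to $0.97\,\mathrm{m/s}$.

In this work, we allow up to $s$ arbitrary measurements in each frame. No landmark has to be permanently visible or permanently correct. Assuming bounded velocity, acceleration, and range, we obtain global convergence in a fixed time and an error bound linear in the noise. Our main contribution is the exact number of measurements that this requires in the worst case, given in Table~\ref{tab}. The monocular entry $2s+2$ uses only the bearing excitation of \cite{BTFB}, distinct landmarks, and fast sampling. In particular, coplanar or collinear landmarks are allowed.

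\begin{table}[h]
\centering
\caption{Measurements per frame necessary and sufficient for uniform exponential convergence with $s\geq1$ outliers per frame, in the worst case under Assumptions~\ref{a1}--\ref{a3} with a fixed landmark set.}
\label{tab}
\begin{tabular}{lc}
\toprule
Relative position or stereo & $2s+1$\\
Monocular, sufficiently high frame rate & $2s+2$\\
Monocular, no rate condition, all landmarks tracked & $4s+2$\\
\bottomrule
\end{tabular}
\end{table}

The stronger guarantee has a price. The observer is discontinuous, needs a range bound and a sufficiently long data window, and costs far more to run than a Riccati observer. The contribution is theoretical, and no experiments are reported.

\section{Related Work}

\subsection{Observers for VIO}
Filters such as \cite{MSCKF,EqVIO} rely on linearization. Building on \cite{Wang}, the design in \cite{BTFB} avoids it by estimating gravity as an auxiliary state. Two later works remove the landmarks from the state by using bearing derivatives. Abi \textit{et al.} \cite{Abi} obtain global exponential convergence of velocity and gravity, and a local result with IMU biases. Bouazza \textit{et al.} \cite{Bouazza} characterize uniform observability of their velocity--gravity error system. Both recover the reduced attitude almost globally, and their convergence theorems assume correct visual measurements. Discontinuous corrections are a known route to global attitude convergence \cite{Hybrid}, and we do not claim that idea as new.

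Our window equations are those of closed-form visual-inertial initialization \cite{Martinelli}, written with preintegrated IMU data \cite{Forster}. Combining polynomial error dynamics with persistent excitation over a long window goes back to \cite[Lemma~2.7]{Hamel}. We need a quantitative version for pairs of landmarks.

\subsection{Estimation with Outliers}
Practical systems reject outliers by sampling \cite{RANSAC} or by statistical tests \cite{Tsotsos}. Globally optimal consensus methods exist for localization in a known map \cite{Jiao}. Our correction adapts least-quantile regression \cite{LMS}, and its computation uses the enumeration of critical points familiar from low-dimensional robust fitting \cite{Enqvist}.

The closest geometric result is due to Hand, Lee, and Voroninski \cite{Hand}. They recover camera positions and landmarks, up to translation and scale, from known orientations and corrupted bearings. They require a well-distributed configuration and a small corrupted fraction at every camera and every landmark.

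Secure state estimation shows that tolerating $s$ attacked sensors amounts to retaining observability after $2s$ are removed \cite{Fawzi,Mishra}. Switching attacks on linear time-invariant systems are treated in \cite{Chang}. We borrow this redundancy principle, together with the device of splitting the disagreeing sensors between two scenarios. These results do not determine how much redundancy a moving camera has when the deleted measurements switch, which is the question answered here.

Section~\ref{s2} collects the notation, and Section~\ref{s3} states the problem. Section~\ref{s4} presents the observer and the main results, and Section~\ref{s5} concludes. Complete proofs are in the appendices.

\section{Preliminaries}\label{s2}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, and $|\cdot|$ for the cardinality of a set. The unit sphere of $\mathbb R^3$ is $\mathbb S^2$, and $[x]_\times y=x\times y$. For nonzero $x,y\in\mathbb R^3$, let
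\[
\pi(x)=I_3-\frac{xx^\top}{\|x\|^2},\qquad
\sn(x,y)=\frac{\|x\times y\|}{\|x\|\|y\|}.
\]
Then $\|\pi(x)y\|=\|y\|\sn(x,y)$. Since $\sn(x,y)=\|\pi(x)-\pi(y)\|$, the function $\sn$ satisfies the triangle inequality. We also set
\[
\Phi(\tau)=\begin{bmatrix}\tau I_3&\tfrac12\tau^2I_3\end{bmatrix}\in\mathbb R^{3\times6}.
\]

\subsection{Polyhedra}
Three classical facts are used. A finite family of convex sets in $\mathbb R^3$ has a common point if every subfamily of at most four sets has one (Helly's theorem). A coordinate projection of a polyhedron with boundedly many variables and inequalities is again such a polyhedron, computable by Fourier--Motzkin elimination. Rational linear programs are solvable in polynomial time.

\section{Problem Statement}\label{s3}
As in \cite{BTFB}, the attitude $R\in\mathbb{SO}(3)$, position $p$, velocity $v$, and landmark positions $p_i$ obey
\begin{equation}\label{sys}
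\dot R=R[\omega]_\times,\quad \dot p=v,\quad \dot v=g+Ra,\quad \dot p_i=0.
\end{equation}
The gravity vector $g\neq0$ is known. The angular velocity $\omega$ and apparent acceleration $a$ are continuous. Let $y_i=R^\top(p_i-p)$.

\subsection{Measurement models}
Camera $q$ has known extrinsics $(R_{cq},p_{cq})$ and measures the unit vector $\bar y_i^q$ along $R_{cq}^\top(y_i-p_{cq})\neq0$. Each model of \cite{BTFB} provides a pair $(\Pi_i,z_i)$ with $\Pi_iy_i=z_i$ and $\|\Pi_i\|\leq2$. For relative positions, $(\Pi_i,z_i)=(I_3,y_i)$. For bearings,
\[
\Pi_i=\sum_q\pi(R_{cq}\bar y_i^q),\qquad z_i=\sum_q\pi(R_{cq}\bar y_i^q)p_{cq},
\]
with one term for monocular sensing and two for stereo. Put $p_c=p_{c1}$ for bearings and $p_c=0$ otherwise, and let $c=p+Rp_c$ be the camera center. Define $\bar\Pi_i=R\Pi_iR^\top$. In the monocular case, $\bar\Pi_i=\pi(p_i-c)$.

Frames arrive at $t_k=kh$, $k\geq0$, and a subscript $k$ denotes evaluation at $t_k$. Frame $k$ reports a pair $(\Pi^\m_{ik},z^\m_{ik})$ for each label $i$ in a finite set $\mathcal N_k$. The IMU reports measurable signals $\omega^\m$ and $a^\m$.

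\begin{asm}\label{a1}
There is $\varepsilon\in[0,1]$ such that $\|\omega^\m-\omega\|\leq\varepsilon$ and $\|a^\m-a\|\leq\varepsilon$. Each frame has a set of \emph{inliers} $\mathcal G_k\subseteq\mathcal N_k$ with $|\mathcal N_k\setminus\mathcal G_k|\leq s$ and
\[
\|\Pi^\m_{ik}-\Pi_{ik}\|\leq\varepsilon,\quad \|z^\m_{ik}-z_{ik}\|\leq\varepsilon,\quad i\in\mathcal G_k.
\]
The other measurements, called \emph{outliers}, are arbitrary. The observer knows $s$, but neither $\varepsilon$ nor $\mathcal G_k$.
\end{asm}

\begin{asm}\label{a2}
One has $\|v\|\leq\bar v$ and $\|a\|\leq\bar a$. Moreover, $\|y_{ik}\|+\|p_c\|\leq\bar r$ for $i\in\mathcal G_k$, where $\bar r$ is known.
\end{asm}

Given $N\geq2$, the \emph{windows} are $W_k=\{k-N+1,\dots,k\}$, $k\geq N-1$. Their duration is $T=(N-1)h$. The next assumption will be used to verify observability.

\begin{asm}\label{a3}
There are integers $n,L\geq1$ and $\Delta$, and constants $\pi_0>0$ and $\rho,\sigma\in(0,\bar r]$, with the following property. Each window has a set $\mathcal P$ of at most $n$ landmarks such that
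\begin{equation}\label{surplus}
|\mathcal P\cap\mathcal G_l|\geq s+\Delta
\end{equation}
for all its frames $l$. For relative-position or stereo sensing, $\Pi_{il}\geq\pi_0I_3$ whenever $i\in\mathcal P\cap\mathcal G_l$. For monocular sensing, the members of $\mathcal P$ are at least $\sigma$ apart, and
\begin{equation}\label{pe}
\max_l\|\pi(e)(p_i-c_l)\|\geq\rho,\qquad i\in\mathcal P,\ e\in\mathbb S^2,
\end{equation}
where $l$ runs over any $L$ consecutive frames of the window.
\end{asm}

The set $\mathcal P$ may change with the window. If there are $n$ landmarks in all and every frame reports at least $n_v$ of them, then \eqref{surplus} holds with
\begin{equation}\label{delta}
\Delta=n_v-2s.
\end{equation}

\begin{rmk}\label{r_pe}
Condition \eqref{pe} says that the camera does not stay near a line through a landmark. It is the sampled form of the condition
\[
\frac1{\delta^*}\int_t^{t+\delta^*}\pi(p_i-c(\tau))\,d\tau\geq\mu^*I_3
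\]
in \cite[Lemma~1]{BTFB}. Indeed, suppose that the latter holds, $\|p_i-c\|\geq r_0>0$, and $\|\dot c\|\leq v_c$. For each $e$, every interval of length $\delta^*$ contains an instant with $\|\pi(e)(p_i-c)\|\geq r_0\sqrt{\mu^*}$. Passing to the nearest frame gives \eqref{pe} with $\rho=r_0\sqrt{\mu^*}/2$ and $L=\lceil\delta^*/h\rceil+1$, provided $v_ch\leq2\rho$.
\end{rmk}

\subsection{Objective}
The estimate $(\hat R,\hat p,\hat v,\hat g,(\hat p_i))$ has the same components as the group state of \cite{BTFB}, and we use the errors of that paper. Let $\tilde R=R\hat R^\top$, $\tilde p=p-\tilde R\hat p$, $\breve g=\tilde R^\top g$, and
\begin{gather*}
x_v=R^\top v-\hat R^\top\hat v,\qquad x_g=R^\top g-\hat R^\top\hat g,\\
x_i=\hat R^\top(\hat p_i-\hat p)-y_i .
\end{gather*}
Since absolute position and yaw cannot be observed, the objective is to make
\[
\chi=\|\breve g-g\|+\|x_v\|+\|x_g\|
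\]
small, uniformly over the outliers. A landmark whose measurements are all corrupted cannot be located, so bounds on $x_i$ require a separate condition.

\section{Observer Design}\label{s4}
Between corrections, the observer integrates
\begin{equation}\label{flow}
\begin{gathered}
\dot{\hat R}=\hat R[\omega^\m]_\times,\quad \dot{\hat p}=\hat v,\quad \dot{\hat v}=\hat g+\hat Ra^\m,\\
\dot{\hat g}=0,\qquad \dot{\hat p}_i=0 .
\end{gathered}
\end{equation}
At each $t_k\geq T$, it estimates $\theta_k=(R_k^\top v_k,R_k^\top g)\in\mathbb R^6$ from the window $W_k$. Let $\dot Q^\m=Q^\m[\omega^\m]_\times$ with $Q^\m(t_k)=I_3$. For $l\in W_k$, define $\Phi_l=\Phi(t_l-t_k)$ and
\begin{align*}
b_l^\m&=\int_{t_k}^{t_l}(t_l-\tau)Q^\m(\tau)a^\m(\tau)\,d\tau,\\
Y_l(\theta,y)&=(Q_l^\m)^\top\bigl(y-\Phi_l\theta-b^\m_l\bigr).
\end{align*}
For an exact IMU, Taylor's formula for $p$ gives $Y_l(\theta_k,y_{ik})=y_{il}$. We say that $(\theta,y)$ \emph{fits} measurement $(i,l)$ at level $\xi\geq0$ if
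\begin{equation}\label{fit}
\|\Pi_{il}^\m Y_l(\theta,y)-z^\m_{il}\|_\infty\leq\xi,\quad \|Y_l(\theta,y)\|_\infty\leq\bar r+\xi .
\end{equation}

One could look for one position per landmark that leaves at most $s$ measurements unfitted in each frame. This couples the landmarks combinatorially, so we allow a distribution of positions instead. Call $(\theta,\xi)$ \emph{feasible} if there are finitely supported probability distributions $\nu_i$ on $\mathbb R^3$ such that
\begin{equation}\label{feas}
\sum_{i\in\mathcal N_l}\nu_i\bigl(\mathbb R^3\setminus\mathcal F_{il}(\theta,\xi)\bigr)\leq s,\qquad l\in W_k,
\end{equation}
where $\mathcal F_{il}(\theta,\xi)$ is the set of $y$ satisfying \eqref{fit}.

Let $\theta^\star=(v^\star,g^\star)$ come from any feasible pair with least $\xi$. Fix an integer $s_L\geq0$. For each label $i$ in the window, choose $y_i^\star$ to minimize the level at which $(\theta^\star,y_i^\star)$ fits all but at most $s_L$ of its measurements. Lemma~\ref{l_alg} below shows that these minimizers exist. Labels absent from the window are discarded.

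Finally, let $\Theta$ be a rotation of least angle such that $\Theta\hat Rg^\star$ is a nonnegative multiple of $g$. The correction is
\begin{equation}\label{jump}
\begin{gathered}
\hat R^+=\Theta\hat R,\quad \hat p^+=\hat p,\quad \hat v^+=\hat R^+v^\star,\\
\hat g^+=\hat R^+g^\star,\qquad \hat p_i^+=\hat p+\hat R^+y_i^\star .
\end{gathered}
\end{equation}
Ties are broken arbitrarily, and estimates at $t_k$ are taken after correction. The following property plays the role of uniform observability.

\begin{Definition}\label{d_obs}
The system is \emph{$s$-redundantly observable} with constants $N$ and $\mu>0$ if, for every window $W_k$ and unit vector $u\in\mathbb R^6$, there is a probability vector $(\lambda_l)_{l\in W_k}$ such that
\begin{equation}\label{red}
\sum_{l\in W_k}\lambda_l\bigl|\{i\in\mathcal G_l:\|\bar\Pi_{il}(d_i-\Phi_lu)\|>\mu\}\bigr|>s
\end{equation}
for all choices of $d_i\in\mathbb R^3$.
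\end{Definition}

Thus a velocity--gravity error $u$ is contradicted by more than $s$ inliers on average, however the landmarks are displaced. The weights appear only in the analysis. The next lemma is the geometric core of the paper.

\begin{lem}\label{l_obs}
Let Assumptions~\ref{a1}--\ref{a3} hold. The system is $s$-redundantly observable in each of the following cases.
\begin{itemize}
\item[(a)] Sensing is relative-position or stereo, $\Delta\geq1$, and $N>2n/\Delta$.
\item[(b)] Sensing is monocular, $\Delta\geq2$, $N\geq LB$, and
\begin{equation}\label{step}
\|c_{l+1}-c_l\|\leq\rho/(6M)\quad\text{for all }l.
\end{equation}
Here $\gamma=(\Delta-1)/n$ and $M=\lceil2/\gamma^2\rceil$.
\item[(c)] Sensing is monocular, $N\geq LB$, and either $2\Delta\geq n+2$ or $\Delta=n=1$. Here $M=2$, and $\gamma=(2\Delta-n-1)/n$ or $\gamma=1$, respectively.
\end{itemize}
In (b) and (c), $B=\lceil26000M\bar r/(\rho\gamma^2)\rceil$. The constant $\mu$ depends only on $N$, $h$, and the constants of Assumptions~\ref{a2} and~\ref{a3}.
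\end{lem}

\begin{proof}[Proof sketch]
Case (a) holds because a nonzero quadratic vanishes at most twice. In the monocular case, the window is cut into $B$ blocks. On most blocks, two landmarks that both fail to detect $u$ confine the camera to a small ball or a thin tube. The direction of the tube depends only on $u$ and the block. Excitation provides $M$ frames per block, no two of which lie in one such ball or tube. Counting pairs of landmarks then yields \eqref{red}. See Appendix~\ref{app_obs}.
\end{proof}

By \eqref{delta}, cases (a) and (b) require $n_v\geq2s+1$ and $n_v\geq2s+2$. When $n_v=n$, the inequality in (c) reads $n\geq4s+2$. In the setting of Remark~\ref{r_pe}, condition \eqref{step} holds for all small $h$. The monocular bounds on $h$ and $N$ depend on the counts only through $\gamma$. They therefore stay bounded as $n$ grows, if all landmarks are tracked and the outlier fraction stays a fixed distance below $1/2$ in (b), or below $1/4$ in (c).

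We now state the convergence result.

\begin{thm}\label{t_main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let the system be $s$-redundantly observable with constants $N,\mu$, as in any case of Lemma~\ref{l_obs}. There is $C$, depending only on $T,\mu,\bar r,\bar v,\bar a,\|g\|$, such that the observer \eqref{flow}, \eqref{jump} has the following properties for every initial estimate and all outlier values.
\begin{itemize}
\item[i)] $\chi(t)\leq C\varepsilon$ for $t\geq T$. For every $\alpha>0$ and $t\geq0$,
\begin{equation}\label{ges}
\chi(t)\leq(1+T)e^{-\alpha(t-T)}\chi(0)+C\varepsilon .
\end{equation}
\item[ii)] If $\varepsilon=0$, then for $t\geq T$ the error $\tilde R$ is a constant rotation about $g$, and $\tilde p$ is constant.
\item[iii)] Suppose that landmark $i$ has at most $s_L$ outliers in $W_k$. Suppose also that, for every $e\in\mathbb S^2$, it has more than $s_L$ inlier frames $l\in W_k$ with $\|\bar\Pi_{il}e\|\geq\mu_L>0$. Then $\|x_i\|\leq C\varepsilon/\mu_L$ on $[t_k,t_{k+1})$.
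\end{itemize}
\end{thm}

\begin{proof}[Proof sketch]
The true state is feasible at a level of order $\varepsilon$. Averaging \eqref{feas} with the weights of \eqref{red} shows that the minimizer fits some inlier that is sensitive to $\theta^\star-\theta_k$. This bounds the error at corrections, and \eqref{flow} controls it in between. See Appendix~\ref{app_main}.
\end{proof}

\begin{rmk}
Take $s=s_L=\varepsilon=0$ and a fixed, permanently visible landmark set, as in \cite{BTFB}. Suppose that Assumption~\ref{a2} holds and that each landmark satisfies $\Pi_i\geq\pi_0I_3$ or \eqref{pe}. Lemma~\ref{l_obs} applies with $\mathcal P$ a single landmark, and item iii) applies to every landmark, with $\mu_L=\pi_0$ or $\rho/\bar r$. The entire error of \cite[Theorem~1]{BTFB} then vanishes at time $T$ from every initial estimate. The topological obstruction noted there does not apply, because \eqref{jump} is discontinuous.
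\end{rmk}

The counts of Lemma~\ref{l_obs} cannot be improved by any estimator. In particular, the relaxation \eqref{feas} loses nothing in the worst case.

\begin{thm}\label{t_low}
Let $h>0$, $1\leq n_v\leq n$, and $\Delta=n_v-2s<n$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\Delta\leq0$, with any of the three measurement models (and a nonzero baseline for stereo);
\item[(b)] $\Delta=1$, with monocular sensing;
\item[(c)] $2\leq\Delta\leq(n+1)/2$, with monocular sensing.
\end{itemize}
For every $t^*\geq1$ there are two solutions of \eqref{sys}, each with $n$ landmarks and $n_v$ reported measurements per frame, such that:
\begin{itemize}
\item both satisfy Assumptions~\ref{a1}--\ref{a3} for every $N$, with $\varepsilon=0$ and constants independent of $t^*$;
\item their IMU and visual data coincide on $[0,t^*]$;
\item their values of $R^\top v$ at $t^*$ are $1/(20t^*)$ apart.
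\end{itemize}
Hence every causal estimator has velocity error at least $1/(40t^*)$ at $t^*$ on one of them, and none converges exponentially uniformly over these solutions. In (a) and (b), the conclusion also holds for all sufficiently small $h$ with motions independent of $h$, and even for continuous measurements.
\end{thm}

\begin{proof}[Proof sketch]
The camera travels back and forth along the rays joining a slowly drifting point to two landmarks. The second solution doubles the drift and rescales part of the map. Enough bearings agree in each frame for outliers to account for the rest. See Appendix~\ref{app_low}.
\end{proof}

\begin{rmk}
The order $1/t$ is attainable without a camera when the IMU is exact and $p$ stays in a set of diameter $D_0$, as it does in this construction. Estimate $\theta$ as if $p(0)=p(t/2)=p(t)$. The error $u$ satisfies $\|\Phi(-t)u\|,\|\Phi(-t/2)u\|\leq D_0$. Since $\Phi(-t)-4\Phi(-t/2)=[\,tI_3\ \ 0\,]$, the velocity error is at most $5D_0/t$. Below the thresholds, vision therefore does not improve the worst-case order of convergence.
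\end{rmk}

\subsection{Implementation notes}
The observer stores the measurements and IMU increments of one window. Although its feasible set is not convex, a global minimizer can be computed exactly.

\begin{lem}\label{l_alg}
The minimizers $\theta^\star$ and $y_i^\star$ exist. If the coefficients in \eqref{fit} are rational, they can be computed in time polynomial in their bit size and in the number $K$ of measurements in the window. The degree does not depend on $s$, $s_L$, or $N$.
\end{lem}

The proof, in Appendix~\ref{app_alg}, tests $O(K^{28})$ candidates by linear programming. It is not proposed as a real-time method, and the constant in $B$ has not been optimized either. However, the error bound \eqref{cert} below holds for \emph{every} feasible pair. Under the hypotheses of Theorem~\ref{t_main}, a candidate $(\theta,\xi)$ from a fast heuristic can thus be certified by one linear program.

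\section{Conclusions}\label{s5}
Under boundedness and redundant observability, VIO admits a globally convergent finite-memory observer that tolerates arbitrary switching outliers. For a fixed landmark set satisfying Assumption~\ref{a3} and $s\geq1$, the exact worst-case counts are $2s+1$ with depth information, $2s+2$ for a sufficiently fast monocular camera, and $4s+2$ for permanently tracked monocular landmarks with no rate condition. Estimating IMU biases under the same outlier model, and attaining these counts in real time, are left for future work.

\appendices

\section{Proof of Lemma \ref{l_obs}}\label{app_obs}
Fix a window $W_k$ and a unit vector $u$. Given vectors $d_i$, call $i\in\mathcal P$ \emph{silent} in frame $l$ if
\[
i\in\mathcal G_l\quad\text{and}\quad\|\bar\Pi_{il}(d_i-\Phi_lu)\|\leq\mu .
\]
Let $S_l$ count the silent landmarks in frame $l$. By \eqref{surplus}, it suffices to find weights, independent of the $d_i$, such that
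\begin{equation}\label{goal}
\mathbb E S:=\sum_l\lambda_lS_l<\Delta .
\end{equation}

\subsubsection*{Relative-position and stereo measurements}
For three distinct frames, the linear map sending $(d,u)$ to the three vectors $d-\Phi_lu$ is invertible. There are finitely many triples. Hence there is $\kappa>0$, depending only on $N,h$, such that one of any three vectors has norm at least $\kappa$ when $\|u\|=1$. With $\mu=\pi_0\kappa/2$, each landmark is silent at most twice. Uniform weights give $\mathbb ES\leq2n/N<\Delta$.

\subsubsection*{Monocular measurements}
Use the time variable $\tau=(t-t_k)/(Lh)$. The intervals $(-b,-b+1]$, $b=1,\dots,B$, are called \emph{blocks}. Each contains $L$ frames of the window. Put
\[
q(\tau)=\Phi(Lh\tau)u,\qquad w_i(\tau)=d_i-q(\tau).
\]
The polynomial $q$ cannot take the same value at three points. By compactness of the unit sphere, there is $\kappa>0$, depending only on $L,h,B$, such that every block $J$ contains $\tau_1,\tau_2$ with
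\begin{equation}\label{osc}
\|q(\tau_1)-q(\tau_2)\|\geq\kappa .
\end{equation}
Fix such points, and let $e_J$ be the unit vector along this difference. It does not depend on the $d_i$. Set
\[
\eta=\frac{\rho}{54M\bar r}<\frac1{10},\qquad \mu=\frac{\eta\kappa\sigma}{18\bar r}\leq\frac\kappa2 .
\]
Call $f:\mathbb R\to\mathbb R^3$ \emph{flat} on $J$ if
\[
\|f(\tau)-f(\tau')\|\leq\eta\|f(\tau)\|,\qquad\tau,\tau'\in J.
\]
If $w_i$ is flat on $J$, comparing $w_i(\tau)$ with $w_i(\tau_1)$ and $w_i(\tau_2)$ in \eqref{osc} gives
\begin{equation}\label{big}
\|w_i(\tau)\|\geq\kappa/(2\eta)\geq\mu/\eta,\qquad\tau\in J .
\end{equation}

\begin{lem}\label{l_flat}
A polynomial $f:\mathbb R\to\mathbb R^3$ of degree at most two is flat on all but at most $48/\eta$ blocks.
\end{lem}
\begin{proof}
The nonzero coordinates of $f$ have at most six complex roots in total. Discard the blocks at distance less than $3/\eta$ from the real part of a root. There are at most $6(6/\eta+2)\leq48/\eta$ of them. On any other block, factoring a nonzero coordinate $f_j$ gives
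\[
|f_j(\tau')/f_j(\tau)-1|\leq(1+\eta/3)^2-1\leq\eta .
\]
Summing the squares of the coordinate differences proves flatness.
\end{proof}

Two frames $l,l'$ of $J$ are called \emph{close} if $\|c_l-c_{l'}\|\leq8\eta\bar r$, or if $c_l$ and $c_{l'}$ are both within $2\eta\bar r$ of one line $p_j+\mathbb Re_J$ with $j\in\mathcal P$.

\begin{lem}\label{l_pair}
Let $i\neq j$ belong to $\mathcal P$. In all but at most $240/\eta$ blocks, any two frames in which $i$ and $j$ are both silent are close.
\end{lem}
\begin{proof}
Let $D=p_i-p_j$. Since $w_i-w_j$ is constant, the five polynomials
\[
w_i,\quad w_j,\quad w_i\times w_j,\quad D\times w_i,\quad D\times w_j
\]
have degree at most two. By Lemma~\ref{l_flat}, it suffices to consider a block $J$ on which all five are flat.

Let both landmarks be silent in frames $l,l'$ of $J$. Unprimed and primed quantities refer to these frames. Exchanging $i,j$ if necessary, assume $\|w_j\|\leq\|w_i\|$. Flatness then gives $\|w_j'\|\leq2\|w_i'\|$. Write
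\[
r_i=p_i-c,\quad r_j=p_j-c,\quad F=w_i\times w_j,\quad G=D\times w_j .
\]
Decompose $r_i=\alpha w_i+\varrho$ with $\varrho\perp w_i$. Silence of $i$ and \eqref{big} give, in both frames,
\begin{equation}\label{dec}
|\alpha|\|w_i\|\leq\bar r,\qquad \|\varrho\|\leq\mu\bar r/\|w_i\|\leq\eta\bar r .
\end{equation}
Silence of $j$ gives $\|r_j\times w_j\|\leq\mu\bar r$. Since $r_j=r_i-D$,
\[
r_j\times w_j=\alpha F-G+\varrho\times w_j .
\]
It follows that
\begin{equation}\label{FG}
\|\alpha F-G\|\leq2\mu\bar r,\qquad\|\alpha'F'-G'\|\leq3\mu\bar r .
\end{equation}

\emph{Case 1: $\|G\|\geq5\mu\bar r/\eta$.} By \eqref{FG} and flatness of $G$,
\[
\|\alpha F-\alpha'F'\|\leq2\eta\|G\|,\quad \|\alpha F\|\geq(1-\eta)\|G\|>0 .
\]
Use $(\alpha-\alpha')F'=(\alpha F-\alpha'F')+\alpha(F'-F)$ and flatness of $F$ to obtain
\[
(1-\eta)|\alpha-\alpha'|\leq\Bigl(\frac2{1-\eta}+1\Bigr)\eta|\alpha| .
\]
Thus $|\alpha-\alpha'|\leq4\eta|\alpha|$. Now
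\[
c_{l'}-c_l=\alpha(w_i-w_i')+(\alpha-\alpha')w_i'+\varrho-\varrho' .
\]
By \eqref{dec}, its norm is at most $(1+4(1+\eta)+2)\eta\bar r\leq8\eta\bar r$.

\emph{Case 2: $\|G\|<5\mu\bar r/\eta$.} Flatness gives $\|G(\tau)\|\leq6\mu\bar r/\eta$ throughout $J$, and hence
\[
\|D\times(q(\tau_1)-q(\tau_2))\|=\|G(\tau_1)-G(\tau_2)\|\leq6\mu\bar r .
\]
Therefore $\sn(e_J,D)\leq6\mu\bar r/(\sigma\kappa)=\eta/3$. In both frames, \eqref{big} also gives
\[
\sn(D,w_j)\leq\frac{12\mu\bar r}{\sigma\kappa}=\frac{2\eta}3,\quad
\sn(w_j,r_j)\leq\frac{\mu}{\|w_j\|}\leq\eta .
\]
The triangle inequality yields $\sn(e_J,r_j)\leq2\eta$. Both camera centers are thus within $2\eta\bar r$ of $p_j+\mathbb Re_J$.
\end{proof}

\begin{lem}\label{l_sel}
If $M=2$ or \eqref{step} holds, every block contains $M$ frames no two of which are close.
\end{lem}
\begin{proof}
Let $l_0$ be the first frame of $J$. Put $\zeta=\rho/(6M)=9\eta\bar r$. We define numbers $\psi_l$ according to two alternatives.

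If $\|\pi(e_J)(c_l-c_{l_0})\|\geq\rho/3$ for some frame of $J$, set $\psi_l=\|\pi(e_J)(c_l-c_{l_0})\|$. Two centers within $2\eta\bar r$ of one line parallel to $e_J$ then have values of $\psi$ differing by at most $4\eta\bar r$.

Otherwise, the points $\pi(e_J)c_l$ have diameter less than $2\rho/3$. By \eqref{pe}, every center in the block is farther than $\rho/3>2\eta\bar r$ from every line $p_j+\mathbb Re_J$. Set $\psi_l=\|c_l-c_{l_0}\|$. Applying \eqref{pe} to a line through $c_{l_0}$ and a landmark shows that $\max_l\psi_l\geq\rho$.

In both alternatives,
\[
\psi_{l_0}=0,\quad\max_l\psi_l\geq2M\zeta,\quad|\psi_l-\psi_{l'}|\leq\|c_l-c_{l'}\|,
\]
and frames with $|\psi_l-\psi_{l'}|\geq\zeta$ are not close. If $M=2$, take $l_0$ and a maximizer of $\psi$. If \eqref{step} holds, take the first frame with $\psi_l\geq2j\zeta$, for each $j=0,\dots,M-1$. Its value is at most $(2j+1)\zeta$, so the selected values are at least $\zeta$ apart.
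\end{proof}

Select $M$ such frames in each block, and let $\lambda$ be uniform on the $MB$ selected frames. This choice does not depend on the $d_i$. For each pair of landmarks, the fraction of exceptional blocks in Lemma~\ref{l_pair} is at most
\[
\beta=\frac{240}{\eta B}=\frac{12960M\bar r}{\rho B}\leq\frac{\gamma^2}2 .
\]
In every other block, the pair is jointly silent in at most one selected frame. We use the following consequence of Jensen's inequality: for a bounded random variable $Z$ and $A\geq2$,
\begin{equation}\label{jensen}
\mathbb E[Z(Z-1)]\leq(A-1)^2\quad\Longrightarrow\quad\mathbb EZ<A .
\end{equation}

In case (b), each pair is jointly silent with $\lambda$-probability at most $1/M+\beta\leq\gamma^2$. Thus
\[
\mathbb E[S(S-1)]\leq n^2\gamma^2=(\Delta-1)^2,
\]
and \eqref{jensen} gives \eqref{goal}.

In case (c) with $2\Delta\geq n+2$, choose a block uniformly. Let $Z$ count the landmarks silent in both its selected frames. Then
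\[
\mathbb E[Z(Z-1)]\leq n^2\beta\leq(2\Delta-n-1)^2,
\]
so $\mathbb EZ<2\Delta-n$. Inclusion--exclusion gives $2\,\mathbb ES\leq n+\mathbb EZ<2\Delta$.

If $\Delta=n=1$, take $\lambda$ uniform on the whole window instead. Since $\beta<1$, the polynomial $w_i$ of the single landmark is flat on some block $J$. Fix $\tau_0\in J$. If $i$ were silent in every frame of $J$, then \eqref{big} and flatness would give $\sn(p_i-c_l,w_i(\tau_0))\leq2\eta$ in each of them. This contradicts \eqref{pe}, because $2\eta\bar r<\rho$. Hence $\mathbb ES<1$, and Lemma~\ref{l_obs} is proved.

\section{Proof of Theorem \ref{t_main}}\label{app_main}
The constants $C_1,C_2,\dots$ depend only on the quantities listed in the theorem.

\subsubsection*{The true state is feasible}
Fix $k\geq N-1$. Let $Q=R_k^\top R$ and $b_l$ be the exact counterparts of $Q^\m$ and $b_l^\m$. From
\[
\tfrac{d}{dt}(Q^\m Q^\top)=Q^\m[\omega^\m-\omega]_\times Q^\top
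\]
we obtain, on the window,
\[
\|Q^\m-Q\|\leq T\varepsilon,\qquad\|b^\m_l-b_l\|\leq\tfrac12T^2(1+T\bar a)\varepsilon .
\]
Taylor's formula gives $y_{ik}-\Phi_l\theta_k-b_l=Q_ly_{il}$. For an inlier $(i,l)$, it follows that $\|Y_l(\theta_k,y_{ik})-y_{il}\|\leq C_1\varepsilon$. Since $\|\Pi_{il}^\m\|\leq3$, the pair $(\theta_k,y_{ik})$ fits this inlier at level
\[
\xi_0=(3C_1+\bar r+1)\varepsilon .
\]
Point masses at the $y_{ik}$ show that $(\theta_k,\xi_0)$ is feasible. Labels with no inlier may be given any distribution.

\subsubsection*{Feasible pairs are accurate}
Suppose that $(\theta,y)$ and $(\theta',y')$ both fit an inlier $(i,l)$ at level $\xi$. For $w=y-y'-\Phi_l(\theta-\theta')$, condition \eqref{fit} gives
\[
\|\Pi^\m_{il}(Q_l^\m)^\top w\|\leq2\sqrt3\,\xi,\qquad\|w\|\leq2\sqrt3(\bar r+\xi).
\]
Moreover, $\|\Pi_{il}Q_l^\top-\Pi_{il}^\m(Q_l^\m)^\top\|\leq(1+2T)\varepsilon$. Using $\varepsilon\leq1$, we find
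\begin{equation}\label{two}
\|\bar\Pi_{il}R_kw\|=\|\Pi_{il}Q_l^\top w\|\leq C_2(\xi+\varepsilon).
\end{equation}

Let $(\theta,\xi)$ be feasible, with $E=\|\theta-\theta_k\|>0$. Take the weights of Definition~\ref{d_obs} for
\[
u=\operatorname{diag}(R_k,R_k)(\theta-\theta_k)/E .
\]
Draw positions $y_i'$ from the distributions $\nu_i$. By \eqref{feas}, the $\lambda$-weighted number of unfitted measurements has expectation at most $s$. Fix an outcome for which it is at most $s$, and put $d_i=R_k(y_i'-y_{ik})/E$.

By \eqref{red}, some inlier with $\|\bar\Pi_{il}(d_i-\Phi_lu)\|>\mu$ is fitted by $(\theta,y_i')$ at level $\xi$. It is also fitted by $(\theta_k,y_{ik})$ at level $\xi_0$. Applying \eqref{two} at level $\xi+\xi_0$ gives $\mu E\leq C_2(\xi+\xi_0+\varepsilon)$. Thus every feasible pair satisfies
\begin{equation}\label{cert}
\|\theta-\theta_k\|\leq C_3(\xi+\varepsilon).
\end{equation}
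The least feasible level is at most $\xi_0$, so $\|\theta^\star-\theta_k\|\leq C_4\varepsilon$.

\subsubsection*{Proof of i) and ii)}
After a correction, $(x_v,x_g)=\theta_k-\theta^\star$. The vector $g^\star$ is a nonnegative multiple of $\hat R^\top g$, so
\[
\|\hat R^\top g-g^\star\|=\bigl|\|g\|-\|g^\star\|\bigr|\leq\|x_g\| .
\]
Let $x_R=R^\top g-\hat R^\top g$. Then $\|\breve g-g\|=\|x_R\|\leq2\|x_g\|$, and hence $\chi(t_k)\leq4C_4\varepsilon$.

Between corrections, with $n_\omega=\omega^\m-\omega$ and $n_a=a^\m-a$,
\begin{align*}
\dot x_R&=-\omega^\m\times x_R+n_\omega\times R^\top g,\\
\dot x_g&=-\omega^\m\times x_g+n_\omega\times R^\top g,\\
\dot x_v&=-\omega^\m\times x_v+x_g+n_\omega\times R^\top v-n_a,\\
\dot x_i&=-\omega^\m\times x_i+x_v-n_\omega\times y_i .
\end{align*}
The first term in each equation preserves the norm. Therefore
\[
\chi(t)\leq(1+T)\chi(t')+C_5\varepsilon
\]
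whenever $0\leq t-t'\leq T$ and $(t',t]$ contains no correction. Take $t'=0$ for $t<T$, and the latest correction time for $t\geq T$. This proves i), since $e^{-\alpha(t-T)}\geq1$ for $t<T$.

If $\varepsilon=0$, then $\breve g=g$ from time $T$ on. At every later correction, $\hat Rg^\star=\breve g=g$, so $\Theta=I_3$. Along \eqref{flow}, $\dot{\tilde R}=0$ and $\dot{\tilde p}=Rx_v=0$. This proves ii).

\subsubsection*{Proof of iii)}
Since $\|\theta^\star-\theta_k\|\leq C_4\varepsilon$, the pair $(\theta^\star,y_{ik})$ fits every inlier of landmark $i$ at level $C_6\varepsilon$. By minimality, $(\theta^\star,y_i^\star)$ leaves at most $s_L$ of its measurements unfitted at that level. If $y_i^\star\neq y_{ik}$, let $e$ be the direction of $R_k(y_i^\star-y_{ik})$. Some inlier with $\|\bar\Pi_{il}e\|\geq\mu_L$ is fitted by both pairs. Inequality \eqref{two} gives $\|x_i(t_k)\|\leq C_7\varepsilon/\mu_L$.

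On $[t_k,t_{k+1})$ one has $\|y_i\|\leq\bar r+2T\bar v$. The equation for $\dot x_i$, together with $\mu_L\leq2$, extends the bound to this interval and completes the proof.

\section{Proof of Theorem \ref{t_low}}\label{app_low}

\subsubsection*{The two solutions}
The construction lies in a coordinate plane, and we omit the third coordinate. Let $e=(1,0)$, $P_2=(-1,1)$, and $P_i=(i,1)$ for $i\neq2$. Put $n_0=n-\max\{\Delta-1,0\}$. The landmarks of the two solutions are
\[
(p_i,p_i')=\begin{cases}(P_i,\,2P_i),&i\leq n_0,\\ \bigl((i,\tfrac12),(i,\tfrac12)\bigr),&n_0<i\leq n.\end{cases}
\]
The second group is nonempty only in case (c), where $n_0\geq\Delta\geq2$.

Fix a smooth $\phi:[0,\infty)\to[0,1/10]$ with $\phi(x)=x/20$ on $[0,1]$ and $\phi$ constant on $[2,\infty)$. Set $\delta(t)=\phi(t/t^*)$. Let $h_0=h$. Choose smooth $3h_0$-periodic functions $f_1,f_2$ with values in $[0,1/2]$ and $f_1f_2\equiv0$, such that $(f_1,f_2)$ equals $(0,0)$, $(1/2,0)$, and $(0,1/2)$ at times $0$, $h_0$, and $2h_0$. The camera centers are
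\[
c=\delta e+\sum_{j=1}^2f_j(P_j-\delta e),\qquad c'=c+\delta e .
\]
Both solutions have the same constant attitude $R_0$, and positions $c-R_0p_c$ and $c'-R_0p_c$. On $[0,t^*]$, $\dot\delta=1/(20t^*)$ and $\ddot\delta=0$. Their IMU data therefore coincide there, and their velocities differ as claimed.

\subsubsection*{Bounds and excitation}
Positions, velocities, and accelerations are bounded independently of $t^*\geq1$. Both centers stay in $[-0.5,0.65]\times[0,0.5]$. Each landmark is at least $1/2$ from the camera and from the other landmarks. For stereo sensing, choose $R_0$ so that the baseline is normal to the plane. The two viewing rays of each landmark are then uniformly nonparallel, which gives $\Pi_i\geq\pi_0I_3$.

In either solution, the centers at three consecutive multiples of $h_0$ form a triangle. Two vertices have ordinate $1/2$ and are at least $0.85$ apart, and the third has ordinate $0$. Its area exceeds $0.2$ and its sides are shorter than $2$, so all its altitudes exceed $0.2$. No line passes within $0.1$ of all three vertices. Hence \eqref{pe} holds with $L=3$ and $\rho=0.1$.

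\subsubsection*{Identical visual data}
We claim that at least $\max\{\Delta,0\}$ landmarks have the same exact measurement in both solutions, in every frame. This is trivial in (a). Whenever $f_2=0$,
\[
p_1-c=(1-f_1)(P_1-\delta e),\quad p_1'-c'=(2-f_1)(P_1-\delta e),
\]
so the bearings of landmark $1$ agree. Likewise, those of landmark $2$ agree whenever $f_1=0$. This proves the claim at every instant in (b), where $n\geq2$.

In (c), there are two kinds of frame. If $f_1=f_2=0$, then $p_i'-c'=2(p_i-c)$ for all $i\leq n_0$, and $n_0\geq\Delta$ bearings agree. Otherwise both centers have ordinate $1/2$. The $\Delta-1$ landmarks with $i>n_0$ are then seen in direction $e$ in both solutions. One of the landmarks $1,2$ also agrees, which proves the claim.

In each frame, report $n_v$ landmarks that include $\max\{\Delta,0\}$ agreeing ones. At most $2s$ others are reported. Split them into two sets of size at most $s$. Report the measurements of the first solution on one set, and those of the second solution on the other. The resulting data have at most $s$ outliers and at least $n_v-s=s+\Delta$ inliers for either solution. A causal estimator returns the same estimate for both at $t^*$, and the triangle inequality gives the lower bound.

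Finally, in (a) and (b) the agreement holds at every instant. We may therefore take $h_0=1$ and use any frame period, or continuous measurements. For sufficiently small $h$, passing to the nearest frames gives \eqref{pe} with $\rho=0.05$ and $L=\lceil3/h\rceil+1$. This completes the proof.

\section{Proof of Lemma \ref{l_alg}}\label{app_alg}
Each $\mathcal F_{il}(\theta,\xi)$ is a bounded polyhedron in $\mathbb R^3$. It is given by twelve inequalities that are jointly affine in $(\theta,\xi,y)$.

\subsubsection*{Testing a pair}
Fix $(\theta,\xi)$. A point lying in a nonempty collection of the polytopes of landmark $i$ can be replaced by a vertex of their intersection without losing any fit. Each such vertex is determined by three bounding planes. We may thus restrict $\nu_i$ to $O(K^3)$ computable points, including the origin to cover the empty collection. Condition \eqref{feas} is then a linear program of polynomial size in their masses.

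\subsubsection*{Listing the candidates}
Feasibility depends only on which subfamilies of each landmark's polytopes have a common point, and it is preserved when more of them do. By Helly's theorem, this information is determined by the $O(K^4)$ subfamilies of size at most four. For each of these, the pairs $(\theta,\xi)$ for which it has a common point form a closed polyhedron in $\mathbb R^7$. Fourier--Motzkin elimination describes it by boundedly many inequalities.

Consider the arrangement formed by all the corresponding hyperplanes and the seven coordinate hyperplanes. Feasibility is constant on each relatively open cell. Since the polyhedra are closed, the closure of a feasible cell is feasible. Feasible cells exist, because $(0,\xi)$ is feasible for large $\xi$.

The closure of a feasible cell is a polyhedron contained in an orthant with $\xi\geq0$. The minimum of $\xi$ on it is therefore attained at a vertex. Consequently, a global minimizer is among the $O(K^{28})$ vertices of the arrangement. These have polynomial bit size, and testing them all yields $\theta^\star$.

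For $y_i^\star$, apply the same vertex argument in the variables $(y,\xi)\in\mathbb R^4$. Use the hyperplanes of \eqref{fit} with $\theta=\theta^\star$, together with the coordinate hyperplanes. There are $O(K^4)$ vertices, and each is tested by counting its fits. This completes the proof.

\end{document}
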